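\documentclass{amsart}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\bp}{\bar p}
\newcommand{\bz}{\bar z}
\newcommand{\bgm}{\bar\gamma}
\newcommand{\hgm}{\hat\gamma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\avg}[1]{\{\!\{#1\}\!\}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Sharp Orders for DG Darcy Optimal Control]{Sharp Convergence Orders of a Discontinuous Galerkin Method for Darcy Optimal Control with Radon-Measure Tracking and Discontinuous Permeability}
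\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the interior penalty method of Jeong and Lee for Darcy optimal control with Radon-measure tracking and piecewise constant, box-constrained controls. Their theorem gives the $L^2$ order $\min\{2\alpha-1,1-\epsilon\}$ for a smooth permeability and a regularity index $\alpha>1/2$. We treat piecewise constant permeabilities on Lipschitz polygons, cross points included, on quasi-uniform meshes fitted to the interfaces. If the smallest singular exponent of the medium is $\alpha\in(0,1)$, then the state and the control converge with order $\alpha$ for every finite tracking measure. Suppose also that the measure has mass $O(t^s)$, $s\neq\alpha$, within distance $t$ of the vertices, that the target is bounded, that the control bounds are finite and smooth, and that the source lies in $L^r$, $r\ge2$. Then the orders are $\min\{2\alpha,\alpha+s,2-2/r\}$ for the state and $\min\{1,2\alpha,\alpha+s\}$ for the control. Examples show that the exponents $2-2/r$, $\alpha+s$ and, for large penalty parameters, $2\alpha$ cannot be raised. Under piecewise $H^2$ regularity, with bounded source and target and smooth finite bounds, the state error is $O(h^2|\ln h|^2)$ for points, curves and subdomains that stay away from the vertices. The state order $2\alpha$ suggested by Jeong and Lee can fail when the source is only square integrable.
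\end{abstract}

\maketitle

\section{Introduction}

Pressure data in subsurface flow come from wells, fractures and small regions, and the rock between them often consists of blocks with very different permeabilities. Both features limit the accuracy of a computed injection strategy. Localized observations make the adjoint state singular, and junctions of the blocks make the pressure singular. This paper determines how the two singularities interact in a discontinuous Galerkin (DG) discretization.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, $\nu$ a finite nonnegative Radon measure on $\bar\Omega$, and $\beta>0$. The optimal pair $(\bp,\bgm)$ minimizes
\begin{equation}\label{ocp}
\frac12\int|p-p_d|^2\,d\nu+\frac\beta2\int_\Omega|\gamma|^2\,dx
\end{equation}
subject to
\begin{equation}\label{pde}
-\nabla\cdot(\kappa\nabla p)=f+\gamma\ \text{ in }\Omega,\qquad p=0\ \text{ on }\partial\Omega,\qquad \gamma_-\le\gamma\le\gamma_+\ \text{ a.e. in }\Omega .
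\end{equation}
Here $f\in L^2(\Omega)$, $p_d\in L^2(\nu)$ and $\gamma_-\le\gamma_+$. Each bound either belongs to $H^1(\Omega)$, in which case we call it finite, or is absent ($\gamma_-\equiv-\infty$ or $\gamma_+\equiv+\infty$).

Jeong and Lee \cite{JL} discretize this problem by a coefficient-weighted symmetric interior penalty (SIPG) method with piecewise constant controls. For a convex domain, a permeability in $H^2(\Omega)$, and a measure made of points, curves and subdomains, they prove \cite[Theorem 3.1]{JL}
\begin{equation}\label{JLrate}
\|\bgm-\bgm_h\|_{L^2(\Omega)}+\|\bp-\bp_h\|_{L^2(\Omega)}\le Ch^{\min\{2\alpha-1,\,1-\epsilon\}},
\end{equation}
where $\alpha\in(1/2,1]$ is the elliptic regularity index. They examine discontinuous permeabilities only numerically, and they leave open whether the state converges with order $2\alpha$.

We study the same method for an arbitrary piecewise constant $\kappa$ on a polygonal partition, using quasi-uniform fitted meshes. The index $\alpha\in(0,1]$ may be arbitrarily small, and if the smallest singular exponent of the medium is less than one, $\alpha$ may equal it (Definition~\ref{def:alpha}). Let $\rho$ be the distance to the vertices of the partition. Theorem~\ref{thm:main} bounds the errors for every $\nu$ in terms of
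\begin{equation}\label{Lambda}
\Lambda_h:=1+\int(1+|p_d|)\,(\rho+h)^{-\alpha}\,d\nu .
\end{equation}
This improves \eqref{JLrate} in three ways.

First, with no further hypothesis on the data, both errors are $O(h+h^{2\alpha}\Lambda_h)$, and hence $O(h^\alpha)$. For the control, the term $h$ acquires a factor $|\ln h|^{1/2}$ if $\gamma_\pm$ are not both bounded.

Second, we obtain higher orders. Let $\alpha<1$, let $p_d$ be bounded, let the bounds be finite and piecewise $W^{2,1}$, let $f\in L^r(\Omega)$, $r\ge 2$, and let $\nu(\{\rho\le t\})\le Ct^s$ with $s\ne\alpha$. Then
\begin{equation}\label{orders}
\|\bp-\bp_h\|_{L^2(\Omega)}\le Ch^{\min\{2\alpha,\ \alpha+s,\ 2-2/r\}},\qquad
\|\bgm-\bgm_h\|_{L^2(\Omega)}\le Ch^{\min\{1,\ 2\alpha,\ \alpha+s\}} .
\end{equation}
For bounded $f$ and the measures of \cite{JL}, the state therefore has order $2\alpha$ whenever no observation \emph{point} is a vertex. Curves and subdomains may pass through cross points. For $\alpha=1$ and the same data, the state error is $O(h^2|\ln h|^2)$ if the observation sets stay away from the vertices.

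Third, we show that the exponents $2-2/r$, $\alpha+s$ and, for large penalty parameters, $2\alpha$ cannot be raised (Theorem~\ref{thm:sharp}). In particular, the state order $2\alpha$ is false under the hypotheses of \cite{JL} alone. Smooth permeability tensors on convex domains are treated in Proposition~\ref{prop:smooth}.

Point tracking with conforming elements has been analyzed in \cite{AFO,BMV,BDE1,OQS}. The closest of these works is by Behringer, Meidner and Vexler \cite{BMV}. For the Laplacian on a convex polygon, they obtain $h|\ln h|$ for piecewise constant controls and $h^2|\ln h|^2$ for variational and post-processed controls. For a bilinear problem on a convex polygon, Ot\'arola, Quero and Sasso \cite{OQS} obtain $h$ for piecewise constant and $h^2|\ln h|^2$ for variational controls. For tracking on a planar curve, the order $1-\epsilon$ is proved in \cite{BDE2}. Superconvergence with piecewise constant controls and distributed tracking goes back to Meyer and R\"osch \cite{MR}; see \cite{ARW} for graded meshes on nonconvex domains. We know of no earlier rates for measure tracking in media with cross points, or of rates that depend on the mass of $\nu$ near the singularities.

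Our main tool is a pointwise SIPG error bound of the form $h^{2\alpha}(\rho+h)^{-\alpha}$. For conforming elements at a corner, a bound of this shape, up to a factor $h^{-\epsilon}$, is due to Schatz and Wahlbin \cite{SW}. We use the dyadic decomposition and local energy method of \cite{NS,SW}. Pointwise DG estimates without coefficient jumps appear in \cite{CC,LQ}, and conforming methods with measure data on nonconvex domains are studied in \cite{GH}. The intermediate discrete adjoint in our proof is taken from \cite{JL}.

Section~\ref{sec:reg} contains the optimality conditions, the regularity results and the discretization. The error estimates are proved in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:ex}. Section~\ref{sec:concl} lists the questions that remain.

\section{Well-posedness and Regularity Results}\label{sec:reg}

After rescaling, $\operatorname{diam}\Omega<1$. We write $B_t(y)$ for an open disc, $\|\cdot\|_{r,D}$ for the norm of $L^r(D\cap\Omega)$, and $\|\cdot\|_r$ when $D=\Omega$. The conjugate exponent of $r$ is $r'$, the total variation of a measure is $\|\mu\|$, and $v^\pm:=\max\{\pm v,0\}$. The positive constants $C,c$ may depend on the data, including the contrast of $\kappa$, on the mesh regularity and on the penalty parameter. They do not depend on $h$, or on the points, radii and functions that vary in a lemma. Within proofs, dependence on an exponent $r$ is shown by $C_r$.

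\subsection{The Permeability}

The domain is divided into finitely many Lipschitz polygons $\Omega_i$, and $\kappa$ is a positive constant on each. The Hessian $D^2$ is taken separately in each $\Omega_i$. Let $\cS$ be the set of vertices of $\Omega$ and of the $\Omega_i$, and let $\rho:=\dist(\cdot,\cS)$. The components of $\bigcup_i\partial\Omega_i\setminus\cS$ are called \emph{sides}. Distinct sides meet only at vertices and at positive angles. We can therefore fix $\theta\in(0,1/16]$ such that $B_{8\theta\rho(y)}(y)$ meets at most one side, for every $y\in\bar\Omega$.

Put $a(v,w):=\int_\Omega\kappa\nabla v\cdot\nabla w\,dx$. For $\phi\in L^2(\Omega)$, let $G\phi\in H^1_0(\Omega)$ solve $a(G\phi,v)=(\phi,v)$ for all $v\in H^1_0(\Omega)$.

Near $P\in\cS$, $\kappa$ depends only on the polar angle. Let $\lambda_P>0$ be such that $\lambda_P^2$ is the smallest positive eigenvalue of
\begin{equation}\label{SL}
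-(\kappa\Phi')'=\lambda^2\kappa\Phi ,
\end{equation}
with periodic conditions if $P\in\Omega$ and Dirichlet conditions if $P\in\partial\Omega$.

\begin{dfn}\label{def:alpha}
A number $\alpha\in(0,1)$ is a \emph{regularity index} if $\alpha\le\lambda_P$ for all $P\in\cS$. The number $\alpha=1$ is a regularity index if $\|D^2G\phi\|_2\le C\|\phi\|_2$ for all $\phi\in L^2(\Omega)$.
\end{dfn}

An index always exists, and we fix one. For constant $\kappa$ on a convex polygon one can take $\alpha=1$. For a $2\times2$ checkerboard on a square with values $\kappa_1<\kappa_2$, the smallest exponent is $\frac4\pi\arctan\sqrt{\kappa_1/\kappa_2}$. It is attained at the center and takes every value in $(0,1)$; see \cite{K}.

The following condition is used only where it is mentioned.

\begin{assumption}\label{ass:B}
Each finite bound $\gamma_\pm$ belongs to $W^{2,1}(\Omega_i)$ for every $i$. In particular, it is bounded.
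\end{assumption}

\subsection{First-Order Optimality Conditions}

By the global H\"older estimate \cite[Theorem 8.29]{GT}, the operator $G:L^2(\Omega)\to C(\bar\Omega)$ is compact. For a finite signed measure $\mu$ on $\bar\Omega$, define $G\mu\in L^2(\Omega)$ by $(G\mu,\phi)=\int G\phi\,d\mu$. The reduced cost is continuous and strongly convex. Hence \eqref{ocp}--\eqref{pde} has a unique solution, characterized as in \cite{JL} by
\begin{equation}\label{opt}
\bp=G(f+\bgm),\qquad \bz=G\bar\mu,\quad \bar\mu:=(\bp-p_d)\nu,\qquad \bgm=\mathbb P(-\bz/\beta),
\end{equation}
where $\mathbb P(v):=\min\{\gamma_+,\max\{\gamma_-,v\}\}$.

\subsection{Regularities}

Let $\Theta_mv:=\max\{-m,\min\{m,v\}\}$. The first lemma is a version of the classical truncation estimates for measure data \cite{BG}; see \cite{CMV} for their use in optimal control.

\begin{lem}\label{lem:trunc}
Let $w=G\mu$ with $\|\mu\|\le M$, and let $b\in H^1(\Omega)$. For all $m>0$, we have $\Theta_m(w-b)\in H^1(\Omega)$ and
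\begin{equation}\label{trunc}
\|\nabla\Theta_m(w-b)\|_2^2\le C\bigl(mM+\|\nabla b\|_2^2\bigr).
\end{equation}
If $b\in W^{2,1}(\Omega_i)$ for all $i$, then $\|\nabla b\|_2^2$ may be replaced by $C_bm$. Moreover,
\begin{equation}\label{expint}
|\{|w|>m\}|\le Ce^{-cm/M},\qquad \|w\|_r\le CrM\quad(1\le r<\infty).
\end{equation}
\end{lem}

\begin{proof}
The measure $\mu$ is a weak-$*$ limit of functions $\phi_n\in L^2(\Omega)$ with $\|\phi_n\|_1\le M$, and $G\phi_n\to G\mu$ in $L^2(\Omega)$ by compactness. By lower semicontinuity we may thus assume $\mu=\phi\in L^2(\Omega)$.

Let $\psi=\Theta_m(w-b)$, and let $\tilde\psi$ be the $a$-harmonic function with the same trace. Then $|\tilde\psi|\le m$ and $a(w,\tilde\psi)=0$, so
\[
a(\psi,\psi)=a(w-b,\psi)=(\phi,\psi-\tilde\psi)-a(b,\psi)\le 2mM-a(b,\psi).
\]
Young's inequality gives \eqref{trunc}. If $b$ is piecewise $W^{2,1}$, Green's formula on each $\Omega_i$ gives $|a(b,\psi)|\le C_bm$.

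For $k\ge0$ let $v=\min\{(|w|-k)^+,m\}\in H^1_0(\Omega)$. By \eqref{trunc} at level $m/2$ with $b=\pm(k+m/2)$, we have $\|\nabla v\|_2^2\le CmM$. Sobolev's inequality yields
\[
m^2|\{|w|>k+m\}|\le\|v\|_2^2\le C\|\nabla v\|_1^2\le C_0\,mM\,|\{|w|>k\}| .
\]
The measure of $\{|w|>k\}$ is therefore at least halved when $k$ grows by $2C_0M$. This proves \eqref{expint}.
\end{proof}

Let $D$ be a disc or a shape-regular element, and let $v\ge0$ vanish on at least half of $D$. The Sobolev--Poincar\'e inequality for $\Theta_mv$ and Chebyshev's inequality give
\begin{equation}\label{level}
|\{v>m\}\cap D|\le C|D|\bigl(m^{-1}\|\nabla\Theta_mv\|_{L^2(D)}\bigr)^q,\qquad q\in\{2,6\}.
\end{equation}
In the next three lemmas, $\phi\in L^2(\Omega)$, $u=G\phi$ is extended by zero, and $y\in\bar\Omega$.

\begin{lem}\label{lem:cacc}
For all $t>0$, $\ \|\nabla u\|_{2,B_t(y)}\le C\bigl(\|\phi\|_1+t\|\phi\|_{2,B_{2t}(y)}\bigr)$.
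\end{lem}

\begin{proof}
Let $M=\|\phi\|_1$, and let $k$ be a median of $u$ on $B=B_{4t}(y)$. By \eqref{trunc} and \eqref{level} for $(u-k)^\pm$,
\[
|\{|u-k|>m\}\cap B|\le C|B|\min\{1,(M/m)^3\}.
\]
Hence $\|u-k\|_{L^2(B)}\le CtM$. If $B_{2t}(y)\not\subset\Omega$, then $u$ vanishes on a fixed fraction of $B$. In that case $|k|\le CM$, and we replace $k$ by $0$. Now test the equation with $\chi^2(u-k)$, where $\chi$ is a cutoff between $B_t(y)$ and $B_{2t}(y)$. This gives $\|\chi\nabla u\|_2^2\le C(M^2+tM\|\phi\|_{2,B_{2t}(y)})$.
\end{proof}

\begin{lem}\label{lem:flat}
Let $0<t\le R\le\theta\rho(y)$, $B=B_{8R}(y)$ and $2\le r<\infty$. Then
\begin{align}
\|D^2u\|_{2,B_R(y)}&\le C\bigl(R^{-1}\|\nabla u\|_{2,B}+\|\phi\|_{2,B}\bigr),\label{F1}\\
\|D^2u\|_{2,B_t(y)}&\le Cr\,t^{1-2/r}\|\phi\|_{r,B}+C(t/R)\|D^2u\|_{2,B}.\label{F2}
\end{align}
\end{lem}

\begin{proof}
First let $-\Delta U=F$ in a disc $B_{2R'}$. Write $U=N+H$, where $N$ is the Newtonian potential of $F1_{B_{2R'}}$ and $H$ is harmonic. With norms over $B_{2R'}$, we have the Calder\'on--Zygmund estimate $\|D^2N\|_{L^r}\le Cr\|F\|_{L^r}$ \cite[Chapters II--III]{St}, the bound $\|\nabla N\|_{L^2}\le CR'\|F\|_{L^2}$, and
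\[
\sup_{B_{R'}}|D^2H|\le C\min\{R'^{-2}\|\nabla H\|_{L^2},\ R'^{-1}\|D^2H\|_{L^2}\}.
\]
By H\"older's inequality, these give the analogue of \eqref{F1} for $U$ on $B_{R'}$, and the analogue of \eqref{F2} on every subset of $B_{R'}$ of area $O(t^2)$. If $B_{2R}(y)$ meets no side, this proves the lemma.

Otherwise let $y'$ be the nearest point on that side. Then $B_R(y)\subset B_{3R}(y')$ and $B_{6R}(y')\subset B$. Let $*$ denote reflection in the side. If the side is an interface, the weak equation shows that $U_1=\kappa u+(\kappa u)^*$ and $U_2=u-u^*$ satisfy
\[
-\Delta U_1=\phi+\phi^*,\qquad -\Delta U_2=\phi/\kappa-(\phi/\kappa)^*\qquad\text{in }B_{6R}(y').
\]
Since $u=(U_1+\kappa^*U_2)/(\kappa+\kappa^*)$, the first paragraph with $R'=3R$ gives the result. If the side lies on $\partial\Omega$, use $U_2$ alone.
\end{proof}

\begin{lem}\label{lem:local}
Let $0<\tau\le t\le1$ and $M=\|\phi\|_1+t\|\phi\|_{2,B_{2t}(y)}$. Then
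\begin{equation}\label{local}
\tau\|D^2u\|_{2,B_t(y)\cap\{\rho>\tau\}}+\|D^2u\|_{1,B_t(y)\cap\{\rho\le\tau\}}\le C(\tau/t)^\alpha M .
\end{equation}
In particular, $u\in W^{2,1}(\Omega_i)$ for all $i$, and $\|D^2u\|_{2,\{\rho>\tau\}}\le C\tau^{\alpha-1}\|\phi\|_2$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:cacc}, applied on discs of radius $t/4$, gives $\|\nabla u\|_{2,B_{3t/2}(y)}\le CM$. Fix $\varepsilon\le1/6$ such that the discs $B_{4\varepsilon}(P)$, $P\in\cS$, are disjoint and meet only sides ending at their centers. Applying \eqref{F1} on boundedly many discs of radius $\theta\varepsilon t$, we get
\[
\|D^2u\|_{2,B_t(y)\cap\{\rho\ge\varepsilon t\}}\le CM/t .
\]
Since $|\{\rho\le\tau\}|\le C\tau^2$, this region contributes at most $C(\tau/t)M$ to \eqref{local}. It remains to treat a disc $B_{\varepsilon t}(P)$ that meets $B_t(y)$. Its double lies in $B_{3t/2}(y)$.

Let $\alpha=1$. Take a radial cutoff $\chi$ between $B_{\varepsilon t}(P)$ and $B_{2\varepsilon t}(P)$. Let $k$ be the mean of $u$ on the larger disc if $P\in\Omega$, and let $k=0$ otherwise. Since $\nabla\chi$ is tangential to the interfaces,
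\[
\chi(u-k)=G\bigl(\chi\phi-2\kappa\nabla\chi\cdot\nabla u-\kappa(u-k)\Delta\chi\bigr).
\]
Definition~\ref{def:alpha} and Poincar\'e's inequality give $\|D^2u\|_{2,B_{\varepsilon t}(P)}\le CM/t$, and we conclude as before.

Let $\alpha<1$. For $d\le2\varepsilon t$ put $Y(d)=\|\kappa^{1/2}\nabla u\|_{2,B_d(P)}$, and let $v$ be the $a$-harmonic replacement of $u$ in $B_d(P)\cap\Omega$. Its energy is at most $Y(d)^2$, and $\|\nabla(u-v)\|_{2,B_d(P)}\le Cd\,M/t$. Expand $v=\sum_n v_n\rho^{\lambda_n}\Phi_n$ in $\kappa$-orthonormal eigenfunctions of \eqref{SL}. The energy of $v$ on $B_{d'}(P)$ is $\sum_n\lambda_nv_n^2d'^{\,2\lambda_n}$. Therefore
\[
Y(d/2)\le2^{-\alpha}Y(d)+C(d/t)M .
\]
Since $\alpha<1$, iteration gives $Y(d)\le C(d/t)^\alpha M$. On $A_d=B_d(P)\setminus B_{d/2}(P)$ with $d\le\varepsilon t$, estimate \eqref{F1} now yields
\[
d\,\|D^2u\|_{2,A_d}+\|D^2u\|_{1,A_d}\le C(d/t)^\alpha M .
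\]
Sum the $L^2$ bounds over dyadic $d>\tau$ and the $L^1$ bounds over dyadic $d\le2\tau$. Both sums are geometric, and \eqref{local} follows. The last assertions follow by taking $t=1$.
\end{proof}

\subsection{Discontinuous Galerkin Finite Element Methods}

Let $\cT_h$ be a conforming, shape-regular, quasi-uniform mesh of triangles or convex quadrilaterals with maximal diameter $h$. Each element lies in one $\bar\Omega_i$. Two elements are \emph{neighbors} if they share an edge. The discontinuous space $V_h$ consists of $\mathbb P_1$ functions on triangles and $\mathbb Q_1$ functions on quadrilaterals. The space of piecewise constants is $W_h$, and $Q_h$ is the $L^2$ projection onto it. We set $\ell_h:=1+|\ln h|$.

On an interior edge $e$, let $\jump{v}=v|_{T_+}-v|_{T_-}$, let $n_e$ point from $T_+$ to $T_-$, and let
\[
\avg{q}=\frac{\kappa_-q|_{T_+}+\kappa_+q|_{T_-}}{\kappa_++\kappa_-},\qquad \kappa_e=\frac{2\kappa_+\kappa_-}{\kappa_++\kappa_-},\qquad \kappa_\pm=\kappa|_{T_\pm}.
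\]
On boundary edges we use the one-sided values and the outward normal. The SIPG form of \cite{JL} is
\begin{equation}\label{ah}
a_h(v,w)=\sum_T\int_T\kappa\nabla v\cdot\nabla w
-\sum_e\int_e\Bigl(\avg{\kappa\nabla v}\cdot n_e\jump{w}+\avg{\kappa\nabla w}\cdot n_e\jump{v}-\frac{\sigma\kappa_e}{h_e}\jump{v}\jump{w}\Bigr).
\end{equation}
For small $\alpha$, the exact fluxes need not be square integrable on edges. In the spirit of \cite{DE}, we therefore use
\[
N_T(v):=\|\nabla v\|_{2,T}+\|\nabla(v|_T)\|_{L^1(\partial T)}+\max_{e\subset\partial T}\|\jump{v}\|_{L^\infty(e)},\qquad \tn{v}^2:=\sum_TN_T(v)^2 .
\]
These quantities are finite on $X_h:=V_h+G(L^2(\Omega))$ by Lemma~\ref{lem:local}. On $V_h$, inverse estimates show that $\tn{\cdot}$ is equivalent to the usual DG energy norm. For $\sigma$ sufficiently large, which we assume, we thus have
\begin{equation}\label{cc}
|a_h(v,w)|\le C\sum_TN_T(v)N_T(w)\quad(v,w\in X_h),\qquad a_h(v,v)\ge c\tn{v}^2\quad(v\in V_h).
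\end{equation}
The flux $\kappa\nabla G\phi$ is elementwise in $W^{1,1}$ and has single-valued normal traces. Integration by parts on each element gives the consistency relation
\begin{equation}\label{consistent}
a_h(G\phi,v)=(\phi,v)\qquad\forall v\in X_h .
\end{equation}

\subsection{Discrete Problem}

Assign each $x\in\bar\Omega$, in a Borel measurable way, to one closed element $T_x\ni x$, and put $v(x):=v|_{T_x}(x)$ for $v\in V_h$. Under the mesh-compatibility assumption of \cite{JL} this choice has no effect, but we do not need that assumption. Define $G_h\mu\in V_h$ by $a_h(G_h\mu,v)=\int v\,d\mu$ for all $v\in V_h$. By symmetry,
\begin{equation}\label{dual}
(G_h\mu,\phi)=\int G_h\phi\,d\mu,\qquad ((G-G_h)\mu,\phi)=\int(G-G_h)\phi\,d\mu .
\end{equation}
The discrete problem minimizes \eqref{ocp} over $\gamma_h\in W_h$ with $Q_h\gamma_-\le\gamma_h\le Q_h\gamma_+$ and $p_h=G_h(f+\gamma_h)$. Its unique solution satisfies
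\begin{equation}\label{opth}
\bp_h=G_h(f+\bgm_h),\qquad \bz_h=G_h((\bp_h-p_d)\nu),\qquad \bgm_h=\mathbb P_h(-Q_h\bz_h/\beta),
\end{equation}
where $\mathbb P_h$ is the pointwise projection onto $[Q_h\gamma_-,Q_h\gamma_+]$.

\section{Convergence Analysis}\label{sec:conv}

We first estimate $G-G_h$ at each point of $\bar\Omega$. We then show that the optimality system is stable with respect to errors measured in $L^1(\nu)$, so that the pointwise bound can be integrated.

\subsection{Operators}

\subsubsection{The interpolation operator}

Let $I_h$ be the elementwise averaged Taylor polynomial of degree one. In two dimensions, $W^{2,1}(T)$ embeds into $C(\bar T)\cap H^1(T)$. The Bramble--Hilbert lemma, the trace theorem and scaling give, for $u=G\phi$,
\begin{equation}\label{interp}
\|u-I_hu\|_{\infty,T}\le C\|D^2u\|_{1,T},\qquad N_T(u-I_hu)\le C\sum_{T'}\|D^2u\|_{1,T'},
\end{equation}
where $T'$ runs over $T$ and its neighbors. Accordingly, we set
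\[
E_h(u;D):=\Bigl(\sum_T\|D^2u\|_{1,T\cap D}^2\Bigr)^{1/2},\qquad E_h(u):=E_h(u;\Omega).
\]
This quantity is subadditive in $D$. It is bounded by both $h\|D^2u\|_{2,D}$ and $\|D^2u\|_{1,D}$.

\begin{lem}\label{lem:E}
Let $x\in\bar\Omega$ and $t\ge h$, and let $\phi\in L^2(\Omega)$ vanish outside $B_t(x)$. Then
\[
E_h(G\phi)\le C(h/t)^\alpha\,t\|\phi\|_2,\qquad E_h(G\phi;\Omega\setminus B_{4t}(x))\le C(h/t)^\alpha\|\phi\|_1 .
\]
In particular, $E_h(G\phi)\le Ch^\alpha\|\phi\|_2$ for every $\phi\in L^2(\Omega)$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:local} with $\tau=h$ gives, for $y\in\bar\Omega$ and $h\le d\le1$,
\[
E_h(G\phi;B_d(y))\le C(h/d)^\alpha\bigl(\|\phi\|_1+d\|\phi\|_{2,B_{2d}(y)}\bigr).
\]
For $j\ge0$, cover the part of $\Omega$ with $4\cdot2^jt\le|\cdot-x|<8\cdot2^jt$ by boundedly many discs of radius $2^jt$ centered in that part. The function $\phi$ vanishes on the doubled discs, so summation over $j$ proves the second estimate. For the first, add the disc of radius $\min\{4t,1\}$ about $x$ and use $\|\phi\|_1\le Ct\|\phi\|_2$.
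\end{proof}

\subsubsection{The discrete solution operator}

By \eqref{cc}, \eqref{consistent} and \eqref{interp}, C\'ea's lemma and the duality argument give
\begin{equation}\label{cea}
\tn{(G-G_h)\phi}\le CE_h(G\phi),\qquad |((G-G_h)\phi,\psi)|\le CE_h(G\phi)E_h(G\psi).
\end{equation}
Consequently,
\begin{equation}\label{L2}
\|(G-G_h)\phi\|_2\le Ch^{2\alpha}\|\phi\|_2 .
\end{equation}

Fix $x\in\bar\Omega$. Let $\delta_h\in V_h$ be supported in $T_x$ and satisfy $(\delta_h,v)=v(x)$ for all $v\in V_h$. Then $\|\delta_h\|_1+h\|\delta_h\|_2\le C$. Put $g=G\delta_h$ and $g_h=G_h\delta_h$.

\begin{lem}\label{lem:green}
We have $\tn{g-g_h}\le C$ and, for all $t\ge h$,
\[
\sum_{T:\ \dist(x,T)\ge t}N_T(g-g_h)^2\le C(h/t)^{2\alpha}.
\]
\end{lem}

\begin{proof}
Lemma~\ref{lem:E} with radius $2h$ gives $E_h(g)\le C$. By \eqref{cea}, this proves the first claim, and also the second for $t\le64h$.

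Let $t>64h$, $v=I_hg-g_h$ and $Z=t^{-1}\|v\|_{2,B_t(x)}$. Apply \eqref{cea} and Lemma~\ref{lem:E} to functions $\psi$ supported in $B_t(x)$. This gives $\|g-g_h\|_{2,B_t(x)}\le Ct(h/t)^\alpha$. Since $\|g-I_hg\|_2\le Ch$, we obtain $Z\le C(h/t)^\alpha$.

Define $\omega\in W_h$ by $\omega_T=\min\{1,(4\dist(x,T)/t-1)^+\}$. For neighbors, $|\omega_T-\omega_{T'}|\le4h/t$, and this difference vanishes unless $T,T'\subset B_t(x)$. Multiplication by $\omega$ maps $V_h$ into itself. The symmetry of $a_h$ gives the following discrete form of the IMS localization identity:
\[
a_h(\omega v,\omega v)=a_h(v,\omega^2v)-\frac12\sum_{T,T'}(\omega_T-\omega_{T'})^2\,a_h(v1_T,v1_{T'}).
\]
Only neighbors contribute to the sum, and $|a_h(v1_T,v1_{T'})|\le Ch^{-2}\|v\|_{2,T}\|v\|_{2,T'}$. Hence
\begin{equation}\label{ims}
c\tn{\omega v}^2\le a_h(v,\omega^2v)+CZ^2 .
\end{equation}
The identity $\jump{\omega w}=\omega_{T_+}\jump{w}+(\omega_{T_+}-\omega_{T_-})w|_{T_-}$ with $w=\omega v$, together with an inverse estimate, gives $\tn{\omega^2v}\le C(\tn{\omega v}+Z)$.

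If $N_T(\omega^2v)\ne0$, then $T$ and its neighbors lie outside $B_{t/8}(x)$. Galerkin orthogonality, \eqref{interp} and Lemma~\ref{lem:E} with radius $t/32$ therefore yield
\[
a_h(v,\omega^2v)=a_h(I_hg-g,\omega^2v)\le CE_h(g;\Omega\setminus B_{t/8}(x))\tn{\omega^2v}\le C(h/t)^\alpha(\tn{\omega v}+Z).
\]
With \eqref{ims}, this shows $\tn{\omega v}\le C(h/t)^\alpha$. If $\dist(x,T)\ge t$, then $N_T(v)=N_T(\omega v)$. The remaining part $g-I_hg$ is again bounded by $CE_h(g;\Omega\setminus B_{t/8}(x))$.
\end{proof}

Below, $\ell_h^{\lfloor\alpha\rfloor}$ equals $\ell_h$ if $\alpha=1$, and equals $1$ otherwise.

\begin{lem}\label{lem:point}
Let $x\in\bar\Omega$ and $2\le r<\infty$. Then
\begin{align}
|(G-G_h)\phi(x)|&\le CE_h(G\phi)\le Ch^\alpha\|\phi\|_2,\label{P1}\\
|(G-G_h)\phi(x)|&\le C_r\Bigl(h^{2-2/r}+\ell_h^{\lfloor\alpha\rfloor}\frac{h^{2\alpha}}{(\rho(x)+h)^\alpha}\Bigr)\|\phi\|_r .\label{P2}
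\end{align}
If $\alpha=1$ and $0\le R\le\theta\rho(x)$, then
\begin{equation}\label{P3}
|(G-G_h)\phi(x)|\le Ch^2\ell_h^2\|\phi\|_{\infty,B_{8R}(x)}+Ch^2\ell_h(R+h)^{-1}\|\phi\|_2 .
\end{equation}
\end{lem}

\begin{proof}
Let $u=G\phi$. By \eqref{consistent} and Galerkin orthogonality,
\[
(G-G_h)\phi(x)=(u-I_hu)(x)-(\delta_h,u-I_hu)+a_h(g-g_h,u-I_hu).
\]
Group the elements according to whether $\dist(x,T)<h$ or $2^jh\le\dist(x,T)<2^{j+1}h$. Then \eqref{cc}, \eqref{interp} and Lemma~\ref{lem:green} give
\begin{equation}\label{dyadic}
|(G-G_h)\phi(x)|\le C\sum_{t\in\{4h,8h,16h,\dots\}}(h/t)^\alpha E_h(u;B_t(x)).
\end{equation}
This implies \eqref{P1}.

Now let $0\le R\le\theta\rho(x)$. The terms with $t>R$ sum to at most $Ch^{2\alpha}(R+h)^{-\alpha}\|\phi\|_2$. Terms with $t\le R$ occur only if $R\ge4h$. Since $\rho>\rho(x)/2$ on $B_{8R}(x)$, Lemma~\ref{lem:local} gives $\|D^2u\|_{2,B_{8R}(x)}\le CR^{\alpha-1}\|\phi\|_2$. By \eqref{F2}, these terms therefore sum to at most
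\begin{equation}\label{twosums}
Cr\,h^{1+\alpha}\|\phi\|_{r,B_{8R}(x)}\sum_{t\le R}t^{1-2/r-\alpha}
+Ch^{1+\alpha}R^{\alpha-2}\|\phi\|_2\sum_{t\le R}t^{1-\alpha}.
\end{equation}
The second summand is at most
\[
C\ell_h^{\lfloor\alpha\rfloor}h^{1+\alpha}R^{-1}\|\phi\|_2\le C\ell_h^{\lfloor\alpha\rfloor}h^{2\alpha}(R+h)^{-\alpha}\|\phi\|_2 .
\]
If $1-2/r<\alpha$, the first summand is at most $C_rh^{2-2/r}\|\phi\|_r$. Otherwise $\alpha<1$, and it is at most $C_r\ell_hh^{1+\alpha}\|\phi\|_r\le C_rh^{2\alpha}\|\phi\|_r$. The choice $R=\theta\rho(x)$ proves \eqref{P2}. For \eqref{P3}, take $r=1+\ell_h$ in \eqref{twosums}. Then $t^{-2/r}\le C$, and the first sum has $O(\ell_h)$ terms.
\end{proof}

We record three consequences:
\begin{equation}\label{bounds}
\sup_{\bar\Omega}|G_h\phi|\le C\|\phi\|_2,\qquad \|Q_h(G-G_h)\mu\|_\infty\le C\|\mu\|,\qquad \|Q_hG\mu\|_\infty\le C\ell_h\|\mu\| .
\end{equation}
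The first follows from \eqref{P1}. The second follows from \eqref{dual}, \eqref{P1} and Lemma~\ref{lem:E} with $\phi=1_T/|T|$. The third follows from $\|Q_hw\|_\infty\le Ch^{-2/r}\|w\|_r$ and \eqref{expint} with $r=\ell_h$.

\subsection{Error Estimates}

As in \cite{JL}, let $\hat z_h:=G_h\bar\mu$ be the discrete adjoint driven by the exact state. We compare the discrete solution with
\[
\hgm_h:=\mathbb P_h(-Q_h\hat z_h/\beta),\qquad \hat p_h:=G_h(f+\hgm_h).
\]

\begin{lem}\label{lem:stab}
We have $\|\bgm_h-\hgm_h\|_2+\sup_{\bar\Omega}|\bp_h-\hat p_h|\le C\|\bp-\hat p_h\|_{L^1(\nu)}$.
\end{lem}

\begin{proof}
Let $\xi=\bgm_h-\hgm_h$, so that $\bp_h-\hat p_h=G_h\xi$. The two projection formulas give $(\beta\bgm_h+\bz_h,\xi)\le0\le(\beta\hgm_h+\hat z_h,\xi)$. By \eqref{dual} and \eqref{bounds},
\[
\beta\|\xi\|_2^2\le(\hat z_h-\bz_h,\xi)=\int(\bp-\hat p_h)G_h\xi\,d\nu-\int|G_h\xi|^2d\nu\le C\|\bp-\hat p_h\|_{L^1(\nu)}\|\xi\|_2 .
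\]
Another use of \eqref{bounds} completes the proof.
\end{proof}

With $w:=-\bz/\beta$, we split
\begin{equation}\label{split}
Q_h\bgm-\hgm_h=J_h+d_h,\qquad J_h:=Q_h\mathbb P(w)-\mathbb P_h(Q_hw),\qquad d_h:=\mathbb P_h(Q_hw)-\hgm_h .
\end{equation}
Note that $|d_h|\le\beta^{-1}|Q_h(\bz-\hat z_h)|$ pointwise.

\begin{lem}\label{lem:proj}
\textup{(i)} We have $\|G\mu-Q_hG\mu\|_2\le Ch\ell_h^{1/2}\|\mu\|$ and $\|\bgm-Q_h\bgm\|_2\le Ch\ell_h^{1/2}$. If $\gamma_\pm\in L^\infty(\Omega)$, then $\|\bgm-Q_h\bgm\|_2\le Ch$.

\textup{(ii)} We have $\|J_h\|_2\le Ch$. Under Assumption~\ref{ass:B}, we also have $\|J_h\|_q\le C_qh^{2/q}$ for $1<q\le2$, and $\|J_h\|_1\le Ch^2\ell_h$.
\end{lem}

\begin{proof}
(i) Let $\zeta=G\mu$ with $\|\mu\|\le1$, or let $\zeta=w$. If $m$ is a large multiple of $\ell_h$, Lemma~\ref{lem:trunc} gives $\|\zeta-\Theta_m\zeta\|_2\le Ch$ and $\|\nabla\Theta_m\zeta\|_2\le C\ell_h^{1/2}$. It follows that $\|\bgm-\mathbb P(\Theta_mw)\|_2\le Ch$ and $\|\nabla\mathbb P(\Theta_mw)\|_2\le C\ell_h^{1/2}$. Now apply Poincar\'e's inequality on each element. If $\gamma_\pm$ are bounded, then $\bgm=\mathbb P(\Theta_mw)\in H^1(\Omega)$ for a fixed $m$.

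(ii) We have $\mathbb P(w)=w-(w-\gamma_+)^++(\gamma_--w)^+$, and likewise for $\mathbb P_h$; an absent bound contributes no term. It thus suffices to estimate, for $v=w-\gamma_+$ and $v=\gamma_--w$, the function
\[
Q_h(v^+)-(Q_hv)^+=\min\{Q_h(v^+),Q_h(v^-)\}.
\]
On each element, one of $v^\pm$ vanishes on at least half of the element. Let $\tilde v$ equal that function there. The minimum above lies between $0$ and $Q_h\tilde v$, so it suffices to estimate $\|\tilde v\|_q$. Put $A(m)=|\{\tilde v>m\}|$. Summing \eqref{level} over the elements gives
\begin{equation}\label{Am}
A(m)\le C\min\bigl\{1,\ h^2m^{-2}\|\nabla\Theta_mv\|_2^2,\ h^2m^{-6}\|\nabla\Theta_mv\|_2^6\bigr\}.
\end{equation}
For $m\ge1$, \eqref{trunc} gives $A(m)\le Ch^2m^{-3}$, and hence $\|(\tilde v-1)^+\|_2\le Ch$. Poincar\'e's inequality on each element gives $\|\Theta_1\tilde v\|_2\le Ch\|\nabla\Theta_1v\|_2\le Ch$. Thus $\|\tilde v\|_2\le Ch$.

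Under Assumption~\ref{ass:B}, $\|\nabla\Theta_mv\|_2^2\le Cm$ for all $m>0$. Then \eqref{Am} gives
\[
\|\tilde v\|_q^q\le C\int_0^\infty m^{q-1}\min\{1,h^2m^{-1},h^2m^{-3}\}\,dm .
\]
This is at most $C_qh^2$ for $1<q\le2$, and at most $Ch^2\ell_h$ for $q=1$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\kappa$ and $\cT_h$ be as in Section~\ref{sec:reg}, and let $\alpha\in(0,1]$ be a regularity index. Let $\nu$ be any finite nonnegative Radon measure on $\bar\Omega$, and define $\Lambda_h$ by \eqref{Lambda}.
\begin{enumerate}
\item[(a)] For all data as in \eqref{ocp}--\eqref{pde},
\[
\|\bp-\bp_h\|_2\le C(h+h^{2\alpha}\Lambda_h)\le Ch^\alpha,\qquad
\|\bgm-\bgm_h\|_2\le C(h\ell_h^{1/2}+h^{2\alpha}\Lambda_h).
\]
The factor $\ell_h^{1/2}$ can be omitted if $\gamma_\pm\in L^\infty(\Omega)$.
\item[(b)] If Assumption~\ref{ass:B} holds and $f\in L^r(\Omega)$ with $2<r<\infty$, then
\[
\|\bp-\bp_h\|_2\le C_r\bigl(h^{2-2/r}+\ell_h^{\lfloor\alpha\rfloor}h^{2\alpha}\Lambda_h\bigr).
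\]
\item[(c)] If Assumption~\ref{ass:B} holds, $\alpha=1$ and $f\in L^\infty(\Omega)$, then
\[
\|\bp-\bp_h\|_2\le Ch^2\ell_h^2(\ell_h+\Lambda_h).
\]
\item[(d)] In \textup{(c)}, suppose also that both bounds are finite, $p_d$ is bounded, and $\supp\nu\cap\cS=\emptyset$. Suppose that $\nu$ is the sum of finitely many point masses and a measure $\nu_0$ with $\sup_{y\in\bar\Omega}\int|\ln|x-y||\,d\nu_0(x)<\infty$. Then
\[
\|\bp-\bp_h\|_2\le Ch^2\ell_h^2 .
\]
\end{enumerate}
\end{thm}

Smooth curves and subdomains with bounded weights satisfy the condition on $\nu_0$ in (d).

\begin{proof}
Let $\eta_r$ be the norm of $G-G_h$ as an operator from $L^r(\Omega)$ to $L^1((1+|p_d|)\nu)$. Integrating the estimates of Lemma~\ref{lem:point} gives
\begin{equation}\label{eta}
\begin{gathered}
\eta_2\le C(h+h^{2\alpha}\Lambda_h),\qquad \eta_r\le C_r\bigl(h^{2-2/r}+\ell_h^{\lfloor\alpha\rfloor}h^{2\alpha}\Lambda_h\bigr)\quad(2<r<\infty),\\
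\eta_\infty\le Ch^2\ell_h(\ell_h+\Lambda_h)\quad\text{if }\alpha=1 .
\end{gathered}
\end{equation}
For $\eta_2$ we used \eqref{P1} if $\alpha=1$, and \eqref{P2} otherwise. Since $|\bar\mu|\le C(1+|p_d|)\nu$, identity \eqref{dual} yields
\begin{equation}\label{dh}
\|d_h\|_{r'}\le C\|\bz-\hat z_h\|_{r'}\le C\eta_r\qquad(2\le r\le\infty).
\end{equation}

Next, write
\[
\bp-\hat p_h=(G-G_h)(f+\hgm_h)+G(\bgm-\hgm_h).
\]
Let $\mathcal Z$ consist of the functions $G(\psi\nu)$ with $|\psi|\le1$ and the functions $G\psi$ with $\|\psi\|_2\le1$. The norms of $G(\bgm-\hgm_h)$ in $L^1(\nu)$ and in $L^2(\Omega)$ are at most $\sup_{\zeta\in\mathcal Z}|(\bgm-\hgm_h,\zeta)|$. By \eqref{split},
\[
(\bgm-\hgm_h,\zeta)=(\bgm-Q_h\bgm,\zeta-Q_h\zeta)+(J_h+d_h,Q_h\zeta),
\]
and the first term is $O(h^2\ell_h)$ by Lemma~\ref{lem:proj}(i). Lemma~\ref{lem:stab} and \eqref{L2} now give, for $2\le r\le\infty$,
\begin{equation}\label{master}
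\|\bp-\bp_h\|_2+\|\bgm_h-\hgm_h\|_2\le C\Bigl(h^{2\alpha}+h^2\ell_h+\eta_r\|f+\hgm_h\|_r+\sup_{\zeta\in\mathcal Z}|(J_h+d_h,Q_h\zeta)|\Bigr).
\end{equation}
The function $|\hgm_h|$ is bounded by $\beta^{-1}|Q_h\hat z_h|$ plus the sum of $|Q_h\gamma_\pm|$ over the finite bounds. Hence \eqref{expint} and \eqref{bounds} give
\begin{equation}\label{size}
\|\hgm_h\|_r+\|Q_h\zeta\|_r\le C_r\quad(r<\infty),\qquad \|\hgm_h\|_\infty+\|Q_h\zeta\|_\infty\le C\ell_h ,
\end{equation}
where the second estimate uses Assumption~\ref{ass:B}.

\smallskip
\noindent\textbf{Proof of (a), (b) and (c).}
Take $r=2$ in (a) and the given $r$ in (b). By H\"older's inequality, Lemma~\ref{lem:proj}(ii), \eqref{dh} and \eqref{size}, the right-hand side of \eqref{master} is at most $C_r(h^{2\alpha}+h^{2-2/r}+\eta_r)$. The state estimates follow from \eqref{eta} and $1\le\Lambda_h\le Ch^{-\alpha}$. The control estimate follows from Lemma~\ref{lem:proj}, \eqref{dh} and
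\[
\|\bgm-\bgm_h\|_2\le\|\bgm-Q_h\bgm\|_2+\|J_h\|_2+\|d_h\|_2+\|\hgm_h-\bgm_h\|_2 .
\]
In (c), take $r=\infty$. The right-hand side of \eqref{master} is then at most $C\ell_h(h^2\ell_h+\eta_\infty)$.

\smallskip
\noindent\textbf{Proof of (d).}
Now $\Lambda_h\le C$, $\|f+\hgm_h\|_\infty\le C$ and $\|d_h\|_1+\eta_\infty\le Ch^2\ell_h^2$. Every term in \eqref{master} is therefore $O(h^2\ell_h^2)$, except possibly $(d_h,Q_h\zeta)=(d_h,\zeta)$.

Let $\delta_x$ be the Dirac measure at $x$. We use the Green's function bound
\[
0\le G\delta_x(y)\le C(1+|\ln|x-y||),
\]
which holds for bounded measurable elliptic coefficients on planar Lipschitz domains \cite{DM}. Let $x_j$ be the atoms of $\nu$, and put $g_j=G\delta_{x_j}$ and $\mu_j=\bar\mu(\{x_j\})$. The potential $G\nu_0$ is bounded. Hence $|\zeta|\le C(1+\sum_jg_j)$ for $\zeta\in\mathcal Z$, and $\bz-\sum_j\mu_jg_j$ is bounded. It remains to show that $(|d_h|,Q_hg_j)\le Ch^2\ell_h^2$ for each $j$.

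Suppose $\mu_j\ne0$. As in \cite{BMV}, we use that a bound is active where the adjoint is large. By \eqref{bounds}, $|Q_h(\bz-\hat z_h)|\le C$. Since the bounds are finite, $|Q_h\bz|\le C$ on every element where $d_h\ne0$. In a fixed neighborhood of $x_j$ the function $\bz-\mu_jg_j$ is bounded, and away from $x_j$ the function $g_j$ is bounded. Thus $Q_hg_j\le C$ wherever $d_h\ne0$, and $(|d_h|,Q_hg_j)\le C\|d_h\|_1$.

Suppose $\mu_j=0$. Put $\phi=\operatorname{sign}(Q_h(\bz-\hat z_h))\,Q_hg_j\in W_h$. Then
\[
\beta(|d_h|,Q_hg_j)\le(\bz-\hat z_h,\phi)=\int(G-G_h)\phi\,d\bar\mu,\qquad |\phi(y)|\le C(1+|\ln|y-x_j||).
\]
For $x\in\supp\nu\setminus\{x_j\}$, let $R=\theta\min\{\rho(x),|x-x_j|\}\ge c|x-x_j|$. Split $\phi=\phi_1+\phi_2$ with $\phi_2=\phi1_{B_R(x_j)}$. Then
\[
\|\phi_1\|_\infty+R^{-1}\|\phi_2\|_2\le C(1+|\ln R|),\qquad \phi_2=0\ \text{ on }B_{8R}(x).
\]
Apply \eqref{P3} to $\phi_1$ with radius $\theta\rho(x)\ge c$, and to $\phi_2$ with radius $R$. This gives
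\[
|(G-G_h)\phi(x)|\le Ch^2\ell_h^2(1+|\ln|x-x_j||).
\]
The last factor is $|\bar\mu|$-integrable, because $\mu_j=0$, $p_d$ is bounded and $\nu_0$ has a bounded logarithmic potential.
\end{proof}

\begin{cor}\label{cor}
Let $\alpha<1$, let $p_d$ be bounded, and let both bounds be finite and satisfy Assumption~\ref{ass:B}. Let $f\in L^r(\Omega)$ with $2\le r\le\infty$. If $\nu(\{\rho\le t\})\le Ct^s$ for all $t>0$, where $s\ge0$ and $s\ne\alpha$, then \eqref{orders} holds. For $s=\alpha$ it holds with an additional factor $\ell_h$.
\end{cor}

\begin{proof}
A dyadic decomposition gives $\Lambda_h\le1+C\sum_{t=2^jh\le2}t^{s-\alpha}$, where $j\ge0$. This is $O(1+h^{s-\alpha})$ if $s\ne\alpha$, and $O(\ell_h)$ if $s=\alpha$. Apply parts (a) and (b). If $r=\infty$, use a finite exponent $r_0>2$ with $2-2/r_0\ge2\alpha$.
\end{proof}

For the measures of \cite{JL}, one can take $s=1$ unless an observation point belongs to $\cS$. We finally turn to the coefficient class for which \eqref{JLrate} was stated.

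\begin{prop}\label{prop:smooth}
Let $\Omega$ be convex, and replace $\kappa$ by a symmetric, uniformly positive definite $\mathbf K\in H^2(\Omega)^{2\times2}$. Use arithmetic averages and $\kappa_e=1$ in \eqref{ah}. As in \cite{JL}, assume that $\|G\phi\|_{H^2(\Omega)}\le C\|\phi\|_2$ and that $\nu$ has compact support in $\Omega$. Then parts \textup{(a)} and \textup{(b)} of Theorem~\ref{thm:main} hold with $\alpha=1$ and $\Lambda_h\le C$.
\end{prop}

\begin{proof}
Take $\Omega_1=\Omega$. Green's formula remains available, since $\mathbf K\nabla v\in W^{1,1}$ for $v\in W^{2,1}$. Apart from this, the proofs of (a) and (b) use the special form of $\kappa$ only through Lemmas~\ref{lem:flat} and~\ref{lem:local}.

To obtain Lemma~\ref{lem:local}, apply the $H^2$ estimate to $\chi(u-k)$. Here $\chi$ is a cutoff between $B_t(y)$ and $B=B_{5t/4}(y)$, and $k$ is the mean of $u$ on $B$ if $B\subset\Omega$ and zero otherwise. The only new term is bounded by
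\[
Ct^{-1}\|\nabla\mathbf K\|_4\|u-k\|_{4,B}\le Ct^{-1}\|\nabla u\|_{2,B_{3t/2}(y)}.
\]
Hence $\|D^2u\|_{2,B_t(y)}\le CM/t$, which implies \eqref{local}.

Lemma~\ref{lem:flat} is then needed only for \eqref{P2}, and only at $x\in\supp\nu$. Since $\nabla\mathbf K,\nabla u\in L^{2r}(\Omega)$, we have $\|\mathbf K:D^2u\|_r\le C_r\|\phi\|_r$. Interior $W^{2,r}$ regularity for continuous coefficients \cite[Chapter 9]{GT} gives $\|D^2u\|_{2,B_t(x)}\le C_rt^{1-2/r}\|\phi\|_r$ for $t\le\frac12\dist(\supp\nu,\partial\Omega)$. For larger $t$ the same bound follows from the $H^2$ estimate. Inserting it into \eqref{dyadic} proves \eqref{P2} on $\supp\nu$.
\end{proof}

\section{Examples of Sharpness}\label{sec:ex}

We return to piecewise constant $\kappa$. Fix a sequence of meshes with $h\to0$, and let $\gamma_\pm=\pm1$. In each example we choose $f$ and $\nu$, and we set
\[
u=Gf,\qquad p_d=u,\qquad e_h=(G-G_h)f .
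\]
Then $p_d$ is bounded, $\bgm=0$ and $\bp=u$. The next lemma transfers lower bounds from the state equation to the control problem.

\begin{lem}\label{lem:lower}
Suppose that, along a subsequence and for some numbers $\varepsilon_h\ne0$, the measures $\varepsilon_h^{-1}e_h\nu$ are bounded and converge weakly-$*$ to a measure $\mu$ with $G\mu\ne0$. Then, along a further subsequence,
\[
\|\bgm_h\|_2\ge c|\varepsilon_h|,\qquad \|\bp-\bp_h\|_2\ge c|\varepsilon_h|-Ch^{2\alpha}.
\]
\end{lem}

\begin{proof}
Here $\hat z_h=0$, $\hgm_h=0$ and $\bp-\bp_h=e_h-G_h\bgm_h$. Lemma~\ref{lem:stab} gives $\|\bgm_h\|_2\le C\|e_h\nu\|$. By \eqref{P1} and \eqref{bounds}, $\|Q_h\bz_h\|_\infty\le C\ell_hh^\alpha\to0$, so the bounds are inactive for small $h$.

The functions $\xi_h=\bgm_h/\varepsilon_h$ are bounded in $L^2(\Omega)$, and a subsequence converges weakly to some $\xi$. By \eqref{opth}, for all $\psi\in L^2(\Omega)$,
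\[
\beta(\xi_h,\psi)+\int G_h\xi_h\;G_hQ_h\psi\,d\nu=\varepsilon_h^{-1}\int e_h\,G_hQ_h\psi\,d\nu .
\]
The compactness of $G$ and \eqref{P1} show that $G_h\xi_h\to G\xi$ and $G_hQ_h\psi\to G\psi$ uniformly. In the limit,
\[
\beta(\xi,\psi)+\int G\xi\,G\psi\,d\nu=(G\mu,\psi).
\]
Thus $\xi\ne0$ and $G\xi\ne0$. Both $\|\xi_h\|_2$ and $\|G_h\xi_h\|_2$ therefore stay away from zero, and \eqref{L2} completes the proof.
\end{proof}

\begin{thm}\label{thm:sharp}
Each of the following lower bounds holds for infinitely many meshes of the sequence.
\begin{enumerate}
\item[(i)] Let $2\le r<\infty$ and $2-2/r<2\alpha$. Let $\nu=\delta_{x_0}$, where $x_0$ lies in the interior of some $\Omega_i$. There is $f\in L^r(\Omega)$ for which $\|\bp-\bp_h\|_2\ge h^{2-2/r}/\ell_h$.
\item[(ii)] Let $\alpha=\lambda_P<1$ for a vertex $P\in\Omega$, and let $0<s<\alpha$. There are $f\in L^\infty(\Omega)$ and $\nu$ with $\nu(\{\rho\le t\})\le Ct^s$ for which both $\|\bp-\bp_h\|_2$ and $\|\bgm-\bgm_h\|_2$ are at least $ch^{\alpha+s}$.
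\item[(iii)] Let $\alpha$ and $P$ be as in \textup{(ii)}, and let $\sigma$ exceed a threshold that depends on the medium and the mesh regularity. There are $f\in L^\infty(\Omega)$ and an observation subdomain at positive distance from $\cS$ for which both errors are at least $ch^{2\alpha}$.
\end{enumerate}
\end{thm}

\begin{proof}
By the strong maximum principle, $G1>0$ in $\Omega$. Hence $G\delta_x\ne0$ for every $x\in\Omega$.

(i) Near $x_0$, the function $G\delta_{x_0}$ is a nonzero multiple of $\ln|\cdot-x_0|$ plus a harmonic function. The harmonic part is constant up to $O(h)$ on $T_{x_0}$. The rescaled elements $(T_{x_0}-x_0)/h$ lie in a compact family of nondegenerate shapes containing the origin. On this family, $\ln|\cdot|$ has a uniformly positive $L^{r'}$ distance from the local finite element space. Scaling back gives, for small $h$,
\[
\|(G-G_h)\delta_{x_0}\|_{r'}\ge ch^{2/r'}=ch^{2-2/r}.
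\]
By \eqref{dual}, the functionals $f\mapsto\ell_hh^{2/r-2}e_h(x_0)$ on $L^r(\Omega)$ have unbounded norms. The uniform boundedness principle yields an $f$ on which their values are unbounded. Apply Lemma~\ref{lem:lower} with $\varepsilon_h=e_h(x_0)$ and $\mu=\delta_{x_0}$, along a subsequence on which these values tend to infinity in modulus.

(ii) Let $\Phi$ be an eigenfunction of \eqref{SL} for $\lambda_P$, and let $\chi$ be a radial cutoff with small support that equals one near $P$. Then $u=\chi\rho^\alpha\Phi$ equals $Gf$ for a bounded $f$ supported in an annulus about $P$. Let $T$ be an element containing $P$. Since $\Phi$ vanishes on no interval, $\rho^\alpha\Phi$ is not Lipschitz on $T$ and does not belong to $V_h|_T$. Homogeneity and the compactness argument of (i) give, for small $h$,
\begin{equation}\label{best}
\|e_h\|_{2,T}\ge ch^{1+\alpha},\qquad \|\nabla e_h\|_{2,T}\ge ch^\alpha,
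\end{equation}
with $c$ independent of $\sigma$. Also $|e_h|\le Ch^\alpha$ by \eqref{P1}. Hence $|e_h|\ge ch^\alpha$ on a subset of $T$ of area at least $ch^2$. This subset contains a point $x_h$ with $ch\le\rho(x_h)\le h$.

Choose mesh sizes $h_k$ with $h_{k+1}\le2^{-k}h_k$ for $k\ge1$, and set
\[
\nu=\sum_kh_k^s\,\delta_{x_{h_k}},\qquad \varepsilon_{h_k}=h_k^s\,e_{h_k}(x_{h_k}).
\]
Then $\nu(\{\rho\le t\})\le Ct^s$ and $|\varepsilon_{h_k}|\ge ch_k^{\alpha+s}$. Use \eqref{P2} with large $r$ for $j<k$, and \eqref{P1} for $j>k$. This gives
\[
\sum_{j\ne k}h_j^s|e_{h_k}(x_{h_j})|\le Ch_k^{\alpha+s}\Bigl(\Bigl(\frac{h_k}{h_{k-1}}\Bigr)^{\alpha-s}+\Bigl(\frac{h_{k+1}}{h_k}\Bigr)^s\Bigr)=o(|\varepsilon_{h_k}|).
\]
Lemma~\ref{lem:lower} applies with $\mu=\delta_P$, and $\alpha+s<2\alpha$.

(iii) Take $u$ and $f$ as in (ii). Let $\nu$ be Lebesgue measure on an annulus $A\Subset\Omega\setminus\cS$ containing $\supp f$. Let $X$ be the elementwise $H^1$ seminorm of $e_h$, and let $Y^2=\sum_eh_e^{-1}\|\jump{e_h}\|_{L^2(e)}^2$. Inserting $I_hu$ and using an inverse estimate, we find
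\[
\|\nabla e_h\|_{L^1(\partial T)}\le C\bigl(\|\nabla e_h\|_{2,T}+\|D^2u\|_{1,T}\bigr)\qquad\forall T\in\cT_h .
\]
The jumps of $e_h$ are those of $-G_hf$, so inverse estimates apply to them too. By \eqref{consistent} and Galerkin orthogonality, with constants independent of $\sigma$,
\[
(f,e_h)=a_h(e_h,e_h)\ge cX^2-C(X+h^\alpha)Y+c\sigma Y^2\ge cX^2-C\sigma^{-1}(X^2+h^{2\alpha}).
\]
By \eqref{best}, $(f,e_h)\ge ch^{2\alpha}$ once $\sigma$ is large enough. By \eqref{L2}, a subsequence of $h^{-2\alpha}e_h1_A$ converges weakly in $L^2(\Omega)$ to some $\mu$. Since $(f,\mu)>0$, we have $G\mu\ne0$. Lemma~\ref{lem:lower} gives $\|\bgm_h\|_2\ge ch^{2\alpha}$. Finally, \eqref{opth} gives $\|\bgm_h\|_2\le\beta^{-1}\|\bz_h\|_2\le C\|\bp-\bp_h\|_2$.
\end{proof}

In (i), take a square, $\kappa=1$, $\alpha=1$, $r=2$, and a point $x_0$ on none of the mesh lines. All hypotheses of \cite{JL} then hold, and the state converges with no order greater than one. Part (ii) with small $s$ shows that $\alpha$ is the largest order valid for all measures on a checkerboard.

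\section{Conclusions}\label{sec:concl}

For piecewise constant permeabilities with $\alpha<1$, the method converges with order $\alpha$ for every finite tracking measure. Under the hypotheses of Corollary~\ref{cor}, three effects limit the order of the state. The junctions pollute the whole domain at order $2\alpha$. Observations near a junction contribute order $\alpha+s$. A source in $L^r$, observed at points, contributes order $2-2/r$. Each effect occurs in an example. The state order $2\alpha$ proposed in \cite{JL} thus holds when $s>\alpha$ and $r\ge\max\{2,1/(1-\alpha)\}$, but not in general.

We have not shown that the logarithmic factors in Theorem~\ref{thm:main} are optimal. Our constants depend on the permeability contrast, and the analysis is restricted to quasi-uniform meshes in two dimensions. Graded meshes and three-dimensional media remain to be studied.

\end{document}
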